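# Minimax estimation of a distribution function with incomplete data under any convex working model

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study estimation of a distribution function when the response is missing at random, the selection probability is bounded away from zero, and the covariate distribution is unrestricted. A working model restricts either the conditional distribution of the response or the selection probability. It states that this function is a known smooth, strictly monotone link applied to a member of a bounded convex class containing the constants. For every such model we show that the minimax risk in supremum norm is $N^{-1/2}+H_N/N$, up to logarithmic factors. Here $H_N$ is the supremum of $tD$ over the sets of $D\le N$ points that the class shatters at scale $t$. Given polynomially many such models, a single estimator attains the rate of whichever is correct, so double and multiple robustness cost at most logarithmic factors. The proof rests on a dimension reduction that is available for every convex class. For additive models with $d\le N^{1/2}$ Lipschitz components, the rate is $N^{-1/2}+d^{3/2}/N$. The estimator is not claimed to be computationally efficient.

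**Keywords**

curse of dimensionality; dimension reduction; distribution function; double robustness; fat-shattering dimension; ignorable missingness; minimax rate

## 1 Introduction

Surveys and clinical studies often record many covariates on every subject but obtain the response from only some. The covariates can remove the resulting bias if something is known about their relation to the response or to its being observed. We ask what accuracy a given piece of such knowledge makes possible.

The data are independent and identically distributed triples

$$(X_i,\ \delta_i,\ \delta_iY_i),\qquad i=1,\dots,N, \tag{1}$$

where $\delta_i=1$ if the response $Y_i$ is observed and $\delta_i=0$ otherwise. Missingness is ignorable:

$$\Pr(\delta=1\mid X,Y)=\pi(X). \tag{2}$$

The target is $F(y)=E\{Q(y\mid X)\}$, where $Q(y\mid x)=\Pr(Y\le y\mid X=x)$.

Parametric estimators of $F$ (Chambers & Dunstan, 1986) can be misspecified, and kernel estimators (Cheng & Chu, 1996) deteriorate with the dimension of $X$. With no structure on $Q$ or $\pi$, uniform consistency is impossible (Robins & Ritov, 1997). Hu, Follmann & Qin (2011) proposed to condense $X$ into a working index and to run an inverse probability weighted kernel regression on it. Their estimator is consistent if either the selection model is correct or $Q$ is a function of the index. This raises two questions about working models in general. What is the best rate that a given model permits? Must any of that rate be given up to be protected against the model's failure?

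Earlier answers fall into two groups. The first treats particular classes, such as Hölder classes (Robins et al., 2017), approximately sparse models (Bradic et al., 2019) and discrete covariates (Zeng et al., 2024).

The second treats general classes. For a convex outcome class, linear estimators are nearly minimax conditionally on all the $(X_i,\delta_i)$ (Donoho, 1994; Armstrong & Kolesár, 2021). The conditional risk, however, takes no account of the randomness in (2). Hirshberg & Wager (2021) analysed such weights through Rademacher complexities. For an arbitrary, correctly specified outcome class, Gu et al. (2026) obtained $N^{-1/2}$ plus the squared critical radius of its local Rademacher complexity. Gu (2026) and Hu & Simchi-Levi (2026) studied two classes in the partial linear model. These rates are sharp in the sense that *some* class of the given complexity is that hard. They need not be sharp for the class actually used. Existing doubly robust inference with flexible models (Benkeser et al., 2017; Bonvini et al., 2024) places additional conditions on the preliminary estimators.

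We answer both questions, up to logarithmic factors, for every bounded convex class under a smooth link, assuming that $\pi$ is bounded below and leaving the law of $X$ unrestricted. One number attached to the class determines the minimax rate, and it is the same number whether the class describes $Q$ or $\pi$. One estimator attains these rates for many models at once. The rate can be polynomially faster than the Rademacher bounds. For an additive model with $N^{1/3}$ covariates, those bounds give no better than $N^{-1/3}$, while the minimax rate is $N^{-1/2}$ up to logarithms.

Section 2 describes the models and the estimator, and section 3 states the results. Section 4 applies them to index and additive models. Section 5 discusses limitations, and the appendix contains the proofs.

## 2 Methodology

Let $X$ take values in a space $\mathcal X$. Let $\mathcal Y$ be a given closed interval on which $F$ is to be estimated; it may be a single point or the whole line. A working model consists of a class $\mathcal H$ and a link $L$. We assume the following, with known constants $\kappa\in(0,1)$ and $B$.

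- **(C1)** $\pi(x)\ge\kappa$. The law of $X$ is arbitrary.
- **(C2)** $\mathcal H$ is a convex set of functions from $\mathcal X$ to $[-1,1]$ that contains the constants in this range.
- **(C3)** $L$ is twice continuously differentiable on $[-1,1]$, with $1/B\le|L'|\le B$ and $|L''|\le B$.

The space $\mathcal X$ and the class $\mathcal H$ may change with $N$.

In an *outcome model*, $L$ takes values in $[0,1]$. The model holds at $y$ if $Q(y\mid\cdot)=L\circ\eta$ for some $\eta\in\mathcal H$, or if $F(y)\in\{0,1\}$. In a *selection model*, $L$ takes values in $[\kappa,1]$. The model holds at every $y$ if $\pi=L\circ\eta$ for some $\eta\in\mathcal H$. In either case nothing beyond (C1) is assumed about the other function. Linear, logistic and probit links on bounded ranges all qualify.

The complexity of the class is

$$H_N(\mathcal H)=\sup\Big\{tD:\ D\le N,\ \ c+[-t,t]^D\subset\{(\eta(x_1),\dots,\eta(x_D)):\eta\in\mathcal H\}\Big\}, \tag{3}$$

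where the supremum also runs over $x_1,\dots,x_D\in\mathcal X$ and $c\in\mathbb R^D$. For a convex class, the inclusion in (3) says that the points are shattered at scale $t$. Put

$$r_N(\mathcal H)=N^{-1/2}+H_N(\mathcal H)/N .$$

We now describe the core of the estimator at a fixed $y$, for $n\le N$ subjects. Write

$$W_i=I_{[Y_i\le y]},\qquad \mu_i=Q(y\mid X_i),\qquad a_i=1/\pi(X_i).$$

Products of vectors are coordinatewise. Suppose that a compact, convex, symmetric set $K\subset\mathbb R^n$ contains $\mu$ or $a$, but we do not know which. Let $\|z\|_K=\max_{f\in K}\langle z,f\rangle$. Set

$$\Lambda=\log N,\qquad J=\lceil\Lambda^2\rceil,\qquad q=1/(2J+1),\qquad \gamma=(1+1/J)^6,$$

and assign the subjects independently and uniformly to folds $B_0,\dots,B_{2J}$.

The first device passes weights from fold to fold. Start from a vector $z^0$ supported on $B_0$. For $j=1,\dots,J$, let

$$\begin{aligned}
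v^j&\in\arg\min\big\{\|z^{j-1}-v\|_K:\ \operatorname{supp}v\subset B_j,\ \|v\|_\infty\le\gamma\|z^{j-1}\|_\infty,\ \|v\|_1\le\gamma\|z^{j-1}\|_1\big\},\\
z^j&=(1-\delta)v^j .
\end{aligned}\tag{4}$$

Each fold receives its weights before its indicators $\delta_i$ are examined. Its complete cases keep their weights, and the weights of its nonrespondents move on to the next fold. With $v=\sum_jv^j$, define

$$T_Q=\frac{\langle v,\delta W\rangle}{qn}\ \ \text{using } z^0=1_{B_0},\qquad
T_\pi=\frac{\langle v,1\rangle}{qn}\ \ \text{using } z^0=1_{B_0}\delta W. \tag{5}$$

The first estimate is accurate if $\mu\in K$, and the second if $a\in K$.

The second device chooses between them by dimension reduction. Lemma 2 in the appendix provides an orthogonal projection $P$ with small diagonal such that $(I-P)K$ has small Gaussian width. Given a response vector $Z$ and a starting vector $f^0$, iterate

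$$f^j=f^{j-1}+(2q)^{-1}P\{1_{B_j}(Z-\delta f^{j-1})\},\qquad j=1,\dots,J. \tag{6}$$

Let $\hat\mu(f)$ be the result for $Z=\delta W$ and $f^0=f$. Let $\hat a(h)$ be the result for $Z=1$ and $f^0=h$, computed on the folds $B_{J+1},\dots,B_{2J}$ instead. Form the augmented inverse probability weighted estimate (Robins et al., 1994), with separate samples for the two fits as in Newey & Robins (2018):

$$\Psi(f,h)=\frac1{qn}\sum_{i\in B_0}\big[\hat\mu_i(f)+\delta_i\hat a_i(h)\{W_i-\hat\mu_i(f)\}\big]. \tag{7}$$

For a tolerance $\tau$ specified in the appendix, put

$$T(K)=\begin{cases}T_Q,&\text{if some } f\in K\text{ has }\sup_{h\in K}|\Psi(f,h)-T_Q|\le\tau,\\ T_\pi,&\text{otherwise.}\end{cases} \tag{8}$$

If $\mu\in K$, then $f=\mu$ passes the check. If $a\in K$, then $\Psi(f,a)$ is accurate for every $f\in K$, so the check can be passed only when $T_Q$ is accurate too.

## 3 Asymptotic properties

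Let $\mathcal P$ be the set of laws that satisfy (2) and (C1) and under which a given working model holds at all $y\in\mathcal Y$. Its minimax risk is

$$R_N=\inf_{\hat F}\ \sup_{\mathcal P}\ E\sup_{y\in\mathcal Y}|\hat F(y)-F(y)|,$$

where randomized estimators are allowed.

### Theorem 1

*Under (C1)–(C3), there are constants $c,C,N_0>0$, depending only on $\kappa$ and $B$, such that for $N\ge N_0$ every outcome model and every selection model satisfies*

$$c\Big\{N^{-1/2}+\frac{H_N(\mathcal H)}{N(\log N)^3}\Big\}\ \le\ R_N\ \le\ C(\log N)^C\Big\{N^{-1/2}+\frac{H_N(\mathcal H)}{N}\Big\}.$$

Thus, up to logarithmic factors, a convex working model permits the parametric rate exactly when $H_N(\mathcal H)$ is at most of order $N^{1/2}$.

**Remark 1**—Suppose that $X$ is uniform on the $D$ points of a cube in (3). The Rademacher complexity of the class is then at least of order $t(D/N)^{1/2}$. Its squared critical radius is at least of order $\min\{D/N,\ t(D/N)^{1/2}\}$. By Theorem 1, the cube's true contribution to the risk is $tD/N$, up to logarithms. This is much smaller than both when $t\ll1$ and $D\ll N$.

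The next theorem shows that the statistician need not know which model is correct.

### Theorem 2

*Consider at most $N^A$ working models $(L_j,\mathcal H_j)$, of either kind, satisfying (C2) and (C3). There is an estimator $\hat F$, itself a distribution function, with the following property. Suppose that (2) and (C1) hold, and that at each $y\in\mathcal Y$ some model with $r_N(\mathcal H_j)\le r$ holds. Then*

$$\Pr\Big\{\sup_{y\in\mathcal Y}|\hat F(y)-F(y)|>C(\log N)^C\,r\Big\}\le C/N,$$

*where $C$ depends only on $\kappa$, $B$ and $A$.*

With one model of each kind, this is double robustness with the minimax rate on each side. In general it is a minimax form of multiple robustness (Han & Wang, 2013). The correct outcome model may vary with $y$, and nothing is assumed about how the incorrect models fail.

**Remark 2**—Suppose that $F$ has a density bounded below on a fixed neighbourhood of its $\alpha$-th quantile within $\mathcal Y$, and that the bound in Theorem 2 tends to zero. Then $\inf\{y:\hat F(y)\ge\alpha\}$ estimates the quantile with an error of the same order.

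The check in (8) ranges over a whole class, so it would ordinarily incur the Rademacher complexity of that class. The following result avoids this.

### Theorem 3

*Let $\mathcal H$ satisfy (C2), let $x_1,\dots,x_N$ be any points, and identify $\eta$ with its vector of values at them. For $N\ge N_0$ there is an orthogonal projection $P$ on $\mathbb R^N$ such that*

$$\max_iP_{ii}\le(\log N)^{-5},\qquad E\sup_{\eta\in\mathcal H}|\langle g,(I-P)\eta\rangle|\le C(\log N)^CH_N(\mathcal H).$$

*Here $g$ is standard normal, and $C$ and $N_0$ are absolute constants.*

Every convex class therefore splits into a linear model with uniformly small leverages and a remainder of small Gaussian width. The iteration (6) refits the linear part, so only the remainder contributes to the suprema in (8).

In summary, the estimator of Theorem 2 has four steps.

- **Step 1** Use half of the sample to form a grid of values $y$.
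- **Step 2** At each grid point, use a pilot sample to replace model $j$ by a convex set $K_j$ (Lemma 3).
- **Step 3** Compute $T(K_j+K_k)$ by (4)–(8) for all pairs. Select the simplest model whose estimates agree across all its pairs.
- **Step 4** Make the selected estimates monotone in $y$.

## 4 An application to index and additive models

First let $S$ be a given working index, as in Hu, Follmann & Qin (2011). Let $\mathcal H$ consist of the functions $\eta(S)$ with $|\eta|\le1$ and total variation at most $V$. Comparing the two alternating vertices of a cube gives $4t(D-1)\le2V$. Hence $H_N\le1+V/2$, and the rate is parametric up to logarithms even when $V$ grows like $N^{1/2}$.

Theorem 2 also covers an unknown unit direction in $S=\beta^TX$, for bounded $X$ of fixed dimension and Lipschitz $\eta$. Take a net of directions with mesh of order $1/N$, and enlarge each class by $1/N$ in supremum norm. The enlargement adds at most one to $H_N$.

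Two familiar cases serve as checks. With $D\le N$ unrestricted strata, $H_N=D$, in agreement with Zeng et al. (2024). For a Hölder ball of smoothness $s$ on $[0,1]^d$, with $s$ and $d$ fixed, the largest cubes have $D\asymp t^{-d/s}$. This gives $r_N\asymp N^{-1/2}+N^{-s/d}$.

Now suppose that many indices or covariates are used additively. Let $\mathcal H_d$ consist of all functions $\eta(x)=\sum_{k=1}^d\eta_k(x_k)$ on $[0,1]^d$ with $|\eta|\le1$ and each $\eta_k$ 1-Lipschitz.

### Theorem 4

*For $d\le N^{1/2}$, we have $cd^{3/2}\le H_N(\mathcal H_d)\le Cd^{3/2}$ with absolute constants. Hence, under (C1) and (C3), a generalized additive model for $Q$ or for $\pi$ has minimax rate $N^{-1/2}+d^{3/2}/N$, up to logarithmic factors. So does the union of the two models.*

The critical number of covariates is therefore $N^{1/3}$. The proof exhibits a cube with $t\asymp d^{-1/2}$ and $D\asymp d^2$. By Remark 1, the squared critical radius can exceed $N^{-1/2}$ once $d\gg N^{1/4}$, and it can be of order at least $N^{-1/3}$ at $d=N^{1/3}$.

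## 5 Discussion

For convex working models with $\pi$ bounded below, the number (3) measures the value of prior information, and robustness costs at most logarithmic factors.

The results have several limits. The risk is a worst case over covariate laws, and the least favourable laws used here are discrete, so knowledge of a regular design can permit faster rates. Knowing that an outcome model and a selection model hold *simultaneously* can also permit faster rates. Nonconvex classes are covered only through smooth links, convex hulls and finite unions. We have not optimized the logarithms or obtained a limiting distribution. The estimator establishes what is attainable, and a practical version remains to be found.

## APPENDIX: PROOFS

Throughout, $N$ is large and $n\le N$. Constants $c,C$ depend only on $\kappa$, $B$ and, where relevant, $A$. We write $u\lesssim v$ for $u\le C\Lambda^Cv$.

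An event is *very likely* if its probability is at least $1-Ce^{-c\Lambda^2}$. An intersection of polynomially many such events is very likely. Given the covariates and $y$, our estimators depend on finitely many discrete variables. As usual, their measurability in the conditioning variables is taken for granted.

For $U\subset\mathbb R^n$, let $w(U)=E\sup_{u\in U}|\langle g,u\rangle|$, with $g$ standard normal. We use four known facts.

**(F1)** (Alon et al., 1997.) A set shatters $D$ coordinates at scale $t$ if there are levels $c_i$ such that, for every sign pattern $\sigma$, some element $f$ has $\sigma_i(f_i-c_i)\ge t$ on those coordinates. Suppose a subset of $[-C,C]^n$ shatters at most $D$ coordinates at scale $t/4$, with $t\le1$. Then it has a $t$-net in supremum norm of log-cardinality at most $C(1+D)\log^2(N/t)$.

**(F2)** We have $w(MU)\le\|M\|w(U)$ for any matrix $M$, and $\sup_U\|u\|_2\le2w(U)$. If $e$ has independent, centred coordinates bounded by $C$, then very likely $\sup_U|\langle e,u\rangle|\le C\Lambda w(U)$. This follows from symmetrization, contraction and concentration for convex Lipschitz functions (Boucheron et al., 2013).

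**(F3)** (Pisier, 1989, Chapter 2.) Take any seminorm on $\mathbb R^n$ and any square integrable $\mathbb R^n$-valued function $\Phi(g)$. The matrix $M=E\{\Phi(g)g^T\}$ satisfies $E\|Mg\|^2\le C\log^2(n+1)\,E\|\Phi(g)\|^2$.

**(F4)** (Tropp, 2012.) Consider a sum of independent positive semidefinite matrices of order at most $n$, each of norm at most $b$. If its mean has eigenvalues in $[\alpha,\beta]$, then the sum has eigenvalues in $[\alpha/2,2\beta]$, except with probability at most $2ne^{-\alpha/(8b)}$.

For $H\ge1$, call $K\subset[-C,C]^n$ *$H$-small* if, for every $0<t\le C$, it has a $t$-net in supremum norm of log-cardinality $\lesssim H/t$. This property is preserved by subsets, closures, coordinate projections, coordinatewise Lipschitz maps with bounded range, and sums of boundedly many sets.

Suppose a convex set shatters $D$ coordinates at scale $t$. Then its projection on them contains $c+[-t,t]^D$, because the hull of the $2^D$ witnesses has support function at least $\langle u,c\rangle+t\|u\|_1$. By (F1), with a grid for $t\le N^{-2}$, a convex subset of $[-C,C]^n$ is therefore $H$-small whenever all such cubes have $tD\lesssim H$. In particular, $\mathcal H$ restricted to any $n$ points is $H_N(\mathcal H)$-small.

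### A.1 Proof of Theorem 1

The upper bound is Theorem 2 with one model. For the lower bound, fix $y_0\in\mathcal Y$ and let $Y$ take the values $y_0$ and $y_0+1$. Taking $X$ constant leaves a Bernoulli problem on an interval of parameters, so $R_N\ge cN^{-1/2}$. It remains to prove $R_N\ge ctD/(N\Lambda^3)$ for each cube in (3) with $D\ge2$. We use moment matching, following Wu & Yang (2016) and Zeng et al. (2024).

*The priors.* Let $m=\lceil\Lambda\rceil$. The Lagrange weights for extrapolating to zero from the nodes $1^2,\dots,m^2$ are

$$\lambda_k=\prod_{i\ne k}\frac{i^2}{i^2-k^2}=\frac{2(-1)^{k-1}(m!)^2}{(m-k)!\,(m+k)!}.$$

They satisfy $|\lambda_k|\le2$, $\sum_k\lambda_k=1$, and $\sum_k\lambda_kk^{2l}=0$ for $1\le l<m$.

Draw $k$ with probability proportional to $|\lambda_k|$, and set $s=k^2/m^2$ and $\zeta=\pm\operatorname{sign}\lambda_k$. The two choices of sign define two priors. They give $s$ the same law, and

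$$E_\pm(\zeta s^l)=0\quad(1\le l<m),\qquad E_+\zeta=-E_-\zeta\ge1/(2m). \tag{A.1}$$

Draw $(s_j,\zeta_j)$ independently for $j<D$. Choose $\eta\in\mathcal H$ with $\eta(x_j)=c_j+t\zeta_j$ and $\eta(x_D)=c_D$. Put $f=L\circ\eta$ for an outcome model and $f=1/(L\circ\eta)$ for a selection model. Then $f(x_j)=\alpha_j+\beta_j\zeta_j$, where the nonrandom $\beta_j$ have a common sign and $|\beta_j|\ge ct$.

*The laws.* Each subject belongs to block $j$ with probability $1/N$, for each $j<D$. Subjects in no block have $X=x_D$.

For an outcome model, let $Q(y_0\mid\cdot)=f$, $\pi(x_D)=1$ and $s_0=(1-\kappa)/m^2$. In block $j$, the pair $(X,\delta)$ equals $(x_j,1)$ with probability $s_j/2$ and $(x_j,0)$ with probability $s_0/2$. Otherwise $X=x_D$. Then $\pi(x_j)\ge1/(2-\kappa)\ge\kappa$, and

$$F(y_0)=f(x_D)+\frac1{2N}\sum_{j<D}(s_j+s_0)\{\alpha_j+\beta_j\zeta_j-f(x_D)\}.$$

For a selection model, let $\pi=1/f$, $Q(y_0\mid x_j)=1/(m^2s_j)$ and $Q(y_0\mid x_D)=0$. In block $j$, let $X=x_j$ with probability $\kappa s_jf(x_j)\le1$, and otherwise $X=x_D$. The three possible observations at $x_j$ then have probabilities $\kappa/m^2$, $\kappa(s_j-1/m^2)$ and $\kappa s_j\{f(x_j)-1\}$. Also

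$$F(y_0)=\frac{\kappa}{Nm^2}\sum_{j<D}(\alpha_j+\beta_j\zeta_j).$$

In both cases, (A.1) shows that the prior means of $F(y_0)$ differ by $\Delta\ge ctD/(Nm^3)$. The prior variances are at most $CD/N^2\le C/N$.

*Indistinguishability.* Reveal the block labels, whose law does not depend on the parameters. Within block $j$, the probability of each observation is affine in $(s_j,s_j\zeta_j)$. The likelihood of fewer than $m$ observations therefore has the form $p_0(s_j)+\zeta_jp_1(s_j)$, with polynomials of degree less than $m$ and $p_1(0)=0$. By (A.1), its mean is the same under both priors.

The two mixtures thus coincide unless some block has at least $m$ subjects. This has probability at most $N/m!\to0$.

Suppose $\Delta\ge C_0N^{-1/2}$, with $C_0$ large. By Chebyshev's inequality, each prior puts $F(y_0)$ strictly within $\Delta/4$ of its mean with probability at least $0.9$. An estimator with risk at most $\Delta/40$ would then test the two mixtures with both errors at most $0.2$, which is impossible. If $\Delta<C_0N^{-1/2}$, the parametric bound already gives $R_N\ge c\Delta$. ∎

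### A.2 A comparison lemma

For $v\in[0,1]^n$, write $v(U)=\sum_{i\in U}v_i$. For $k\in(0,\infty]$, define

$$\rho_{v,k}(f)=\max\{\langle z,f\rangle:|z_i|\le v_i,\ \|z\|_1\le k\}=\int_0^\infty\min\{k,\,v(|f|>t)\}\,dt.$$

The equality follows by filling the coordinates with the largest $|f_i|$ first.

**Lemma 1.** *Let $K$ be $H$-small, let the $\xi_i$ be independent Bernoulli$(p_i)$ variables, and put $\varepsilon=1/J$. There is $E_0\lesssim H$ such that, very likely, for all $f\in K$ and all $k$,*

$$\rho_{\xi,k}(f)\le(1+\varepsilon)^3\rho_{p,k}(f)+E_0,\qquad \rho_{p,k}(f)\le(1+\varepsilon)^3\rho_{\xi,k}(f)+E_0 .$$

*Proof.* Consider the levels $t_l=(1+\varepsilon)^l/N\le C$, $l\ge0$. Their number is $\lesssim1$. For each $f'$ in an $(\varepsilon t_l/2)$-net of $K$, form the set $\{|f'|>(1+\varepsilon/2)t_l\}$. These sets make up a family $\mathcal A_l$ with $\log|\mathcal A_l|\lesssim H/t_l$. Each $f\in K$ has some $U\in\mathcal A_l$ with

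$$\{|f|>t_{l+1}\}\subset U\subset\{|f|>t_l\}.$$

Put $e_l=C(\log|\mathcal A_l|+\Lambda^2)/\varepsilon\lesssim H/t_l$. By Bernstein's inequality and a union bound, very likely

$$\xi(U)\le(1+\varepsilon)p(U)+e_l,\qquad p(U)\le(1+\varepsilon)\xi(U)+e_l$$

for all $l$ and all $U\in\mathcal A_l$. For $t\in[t_{l+1},t_{l+2})$, it follows that

$$\xi(|f|>t)\le(1+\varepsilon)\,p\{|f|>t/(1+\varepsilon)^2\}+e_l .$$

Take the minimum with $k$ and integrate. The range $t<t_1$ contributes at most $2$, and $\sum_le_l(t_{l+2}-t_{l+1})\lesssim H$. The second inequality is proved in the same way. ∎

### A.3 Proof of Theorem 3

Since $0\in\mathcal H$, it suffices to apply the next lemma to the closure of $\mathcal H-\mathcal H$. The lemma is in the spirit of the Gaussian factorization of vector balancing problems by Dadush et al. (2018).

**Lemma 2.** *If $K$ is compact, convex, symmetric and $H$-small, there is an orthogonal projection $P$ with $\max_iP_{ii}\le\Lambda^{-5}$ and $w\{(I-P)K\}\lesssim H$.*

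*Proof.* Put $\alpha=\Lambda^{-5}/6$. We first control the rank on an arbitrary set $U$ of coordinates.

Select each element of $U$ independently with probability $\alpha/2$. By Markov's inequality and Lemma 1 with $k=\infty$, some outcome $U'\subset U$ satisfies $|U'|\le\alpha|U|$ and

$$\|f_U\|_1\le(4\|f_{U'}\|_1+2E_0)/\alpha\qquad\text{for all } f\in K.$$

By the minimax theorem, each $z\in\mathbb R^U$ then has a vector $v(z)$, supported on $U'$, with

$$\|v(z)\|_\infty\le4\|z\|_\infty/\alpha,\qquad \|z-v(z)\|_K\le2E_0\|z\|_\infty/\alpha .$$

Choose the one of least Euclidean norm, so that $v$ is measurable.

Let $g$ be standard normal in $\mathbb R^U$ and let $M=E\{v(g)g^T\}$, which has rank at most $|U'|$. Applying (F3) to $g-v(g)$ gives $E\|(I-M)g\|_K\lesssim H$.

Let $P_U$ project onto the row space of $M$. Since $M(I-P_U)=0$,

$$(I-P_U)g=E\{(I-M)g\mid(I-P_U)g\}.$$

Jensen's inequality now gives

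$$\operatorname{tr}P_U\le\alpha|U|,\qquad E\|(I-P_U)g\|_K\le E_1, \tag{A.2}$$

where $E_1\lesssim H$ does not depend on $U$.

Next we control every diagonal entry. Let $\mathcal T$ be the compact convex set of symmetric $n\times n$ matrices $T$ with $0\preceq T\preceq I$ and $E\|(I-T)g\|_K\le C\Lambda E_1$.

Given a probability vector $p$, let $U_0=\{i:p_i\le\alpha/n\}$. Divide the other coordinates into at most $C\Lambda$ groups, within each of which $p_i$ varies by a factor of at most two. Let $T$ be the identity on $U_0$ and $P_U$ on each group $U$. By (A.2), $T\in\mathcal T$ and $\sum_ip_iT_{ii}\le\alpha+2\alpha$. The minimax theorem therefore yields one $T\in\mathcal T$ with $\max_iT_{ii}\le3\alpha$.

Let $P$ project onto the eigenvectors of this $T$ with eigenvalue at least $1/2$. Then $P\preceq2T$, so $P_{ii}\le6\alpha$. Also $I-P=M'(I-T)$ with $\|M'\|\le2$, so (F2) gives the bound on the width. ∎

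### A.4 Proof of Theorem 2

We first analyse (8), conditionally on the covariates. Put $\bar\mu=n^{-1}\sum_i\mu_i$.

**Proposition 1.** *Let $n\ge N/8$ and $H\ge N^{1/2}$. Let $K$ be compact, convex, symmetric and $H$-small. Take $\tau=C\Lambda^CH/N$ with $C$ large enough. If $\mu\in K$ or $a\in K$, then very likely $|T(K)-\bar\mu|\lesssim H/N$.*

*Proof.* All random bounds below hold very likely. By Hoeffding's inequality,

$$|\langle1_{B_0},\mu\rangle-qn\bar\mu|+|\langle1_{B_0},\delta aW\rangle-qn\bar\mu|\lesssim N^{1/2}. \tag{A.3}$$

*The estimates (5).* Applying Lemma 1 to two consecutive folds gives

$$\rho_{1_{B_{j-1}},k}(f)\le\gamma\,\rho_{1_{B_j},k}(f)+3E_0\qquad\text{for all } f\in K\text{ and all } k.$$

If $z^{j-1}\ne0$, put $u=\|z^{j-1}\|_\infty$ and $k=\|z^{j-1}\|_1/u$. For each $f\in K$, some $v$ that is feasible in (4) then has $\langle z^{j-1}-v,f\rangle\le3uE_0$. By the minimax theorem, $\|z^{j-1}-v^j\|_K\le3uE_0$. All the supremum norms are at most $\gamma^J\le e^6$.

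The vector $v^j$ does not depend on the data in $B_j$. Hence $E\|z^j\|_1\le(1-\kappa)\gamma E\|z^{j-1}\|_1$, and $E\|z^J\|_1\le e^6n(1-\kappa)^J$. So $\|z^J\|_1\le1$ by Markov's inequality. The identity

$$z^0-\delta v=\sum_{j=1}^J(z^{j-1}-v^j)+z^J$$

now gives

$$\|z^0-\delta v\|_K\lesssim H. \tag{A.4}$$

Order the subjects by fold. Then $\langle v,\delta(W-\mu)\rangle$ and $\langle v,1-\delta a\rangle$ are sums of bounded martingale differences, so both are $\lesssim N^{1/2}$ in absolute value. Together with (A.3) and (A.4), this shows that

$$|T_Q-\bar\mu|\lesssim H/N\ \text{ if }\mu\in K,\qquad |T_\pi-\bar\mu|\lesssim H/N\ \text{ if }a\in K. \tag{A.5}$$

*The iteration (6).* Let $D_j=\operatorname{diag}(\delta1_{B_j})/(2q)$ and $A_j=I-PD_j$. On the range of $P$, the matrix $PD_jP$ is a sum of independent positive semidefinite terms of norm at most $\Lambda^{-5}/(2q)\le C\Lambda^{-3}$. Its mean has eigenvalues in $[\kappa/2,1/2]$. By (F4), each $A_j$ maps the range of $P$ into itself with norm at most $1-\kappa/4$.

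Put $M_j=A_J\cdots A_{j+1}P\operatorname{diag}(1_{B_j})/(2q)$, so that $\|M_j\|\le1/(2q)$. The output of (6) is

$$f^J=f^0+\sum_{j=1}^JM_j(Z-\delta f^0). \tag{A.6}$$

Its linear part in $f^0$ is $M=A_J\cdots A_1=I-\sum_jM_j\operatorname{diag}(\delta)$. Thus $\|M\|\lesssim1$ and $\|MP\|\le(1-\kappa/4)^J\le1/N$. The constant part has Euclidean norm $\lesssim N^{1/2}$.

Write $M=M(I-P)+MP$. Lemma 2, (F2) and the trivial bound $w(K)\le Cn$ give

$$w\{\hat\mu(K)\}+w\{\hat a(K)\}\lesssim H. \tag{A.7}$$

If $Z=\delta W$ and $f^0=\mu$, then $Z-\delta f^0$ has independent, centred, bounded coordinates. The matrix $M_j$ does not depend on the data in $B_j$. Apply (F2) to the $j$th term of (A.6), conditionally on the folds and on all data outside $B_j$. This gives

$$\sup_{u\in U}|\langle u,\hat\mu(\mu)-\mu\rangle|\lesssim w(U) \tag{A.8}$$

for any set $U$ determined by the folds and the data outside $B_1,\dots,B_J$. The same holds for $\hat a(a)-a$, with its own folds.

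*The check (8).* Direct expansion of (7) gives

$$\begin{aligned}
qn\Psi(\mu,h)&=\langle1_{B_0},\mu\rangle+\langle1_{B_0}\hat a(h),\,\delta(W-\mu)\rangle+\langle1_{B_0}\{1-\delta\hat a(h)\},\,\hat\mu(\mu)-\mu\rangle,\\
qn\Psi(f,a)&=\langle1_{B_0},\delta aW\rangle+\langle1_{B_0}\hat\mu(f),\,1-\delta a\rangle+\langle1_{B_0}\delta\{W-\hat\mu(f)\},\,\hat a(a)-a\rangle .
\end{aligned}$$

In each line, the first term is covered by (A.3). The second is uniformly $\lesssim H$ by (F2) and (A.7), conditionally on the folds and the data outside $B_0$. The third is uniformly $\lesssim H$ by (A.7) and (A.8). Hence

$$\sup_{h\in K}|\Psi(\mu,h)-\bar\mu|+\sup_{f\in K}|\Psi(f,a)-\bar\mu|\lesssim H/N. \tag{A.9}$$

If $\mu\in K$, then (A.5) and (A.9) show that $f=\mu$ passes the check, and $T(K)=T_Q$ is accurate. If $a\in K$ and some $f$ passes, then $|T_Q-\bar\mu|\le\tau+|\Psi(f,a)-\bar\mu|\lesssim H/N$. If $a\in K$ and no $f$ passes, then $T(K)=T_\pi$ is accurate by (A.5). ∎

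A nonlinear link destroys convexity, and taking the convex hull could increase the complexity. The next lemma linearizes the link instead. Put $(G,Z)=(L,\delta W)$ for an outcome model and $(G,Z)=(1/L,1)$ for a selection model. Let $f^*$ be $\mu$ or $a$, respectively.

**Lemma 3.** *Condition on the covariates, and let $H=Nr_N(\mathcal H)$. Put each subject in a pilot sample independently with probability $1/2$. From the pilot data one can construct a compact, convex, symmetric set $K\subset\mathbb R^n$ that is always $H$-small. If $f^*=G(\eta^*)$ with $\eta^*\in\mathcal H$, then very likely $f^*\in K$.*

*Proof.* The set $\mathcal F=G(\mathcal H)$ is $H$-small. As in Lemma 1, for each dyadic $t\in[1/N,C]$ there is a family $\mathcal A_t$ with

$$e_t:=\log|\mathcal A_t|+\Lambda^2\lesssim H/t,$$

such that each $u\in\mathcal F-\mathcal F$ has some $U\in\mathcal A_t$ with $\{u>2t\}\subset U\subset\{u>t\}$.

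In the manner of Yatracos (1985), call $f\in\mathcal F$ admissible if

$$\Big|\sum_{i\in U,\ i\text{ pilot}}(Z_i-\delta_if_i)\Big|\le C(|U|e_t)^{1/2}\qquad\text{for all } t\text{ and all } U\in\mathcal A_t .$$

Let $\hat f=G(\hat\eta)$ be an admissible element, or any element of $\mathcal F$ if there is none.

Suppose that the model is correct. Very likely $f^*$ is admissible, by Hoeffding's inequality. Also, very likely every $U\in\mathcal A_t$ with $|U|\ge Ce_t$ contains at least $\kappa|U|/4$ complete pilot cases.

For the sets $U$ attached to $u=\pm(f^*-\hat f)$, it follows that either $|U|\le Ce_t$ or $t\kappa|U|/4\le2C(|U|e_t)^{1/2}$. In both cases $|U|\lesssim H/t^3$. Summing over $t$ and using $|G'|\ge c$ gives

$$\|\eta^*-\hat\eta\|_3^3\le H'$$

for a known $H'\lesssim H$.

Whether or not the model is correct, define

$$\mathcal D=\{u\in\mathcal H-\hat\eta:\|u\|_3^3\le H'\},\qquad R(u)=G(\hat\eta+u)-G(\hat\eta)-G'(\hat\eta)u .$$

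We claim that $w\{R(\mathcal D)\}\lesssim H$. Coordinatewise, $|R(u)-R(u')|\le C(|u|+|u'|)|u-u'|$.

For dyadic $t$, approximate $u\in\mathcal D$ by an element of a $t$-net contained in $\mathcal D$. Set to zero the coordinates of that element whose size is at most $2t$, and call the result $u^t$. Then $\|u-u^t\|_\infty\le3t$ and $|u^t|\le2|u|\,1_{\{|u|>t\}}$. Hence

$$\|R(u^t)-R(u^{2t})\|_2^2\le Ct^2\sum_iu_i^2\,1_{\{|u_i|>t\}}\le CtH'.$$

The logarithm of the number of these increments is $\lesssim H/t$. The Gaussian width of the increments at level $t$ is therefore $\lesssim(tH'\cdot H/t)^{1/2}\lesssim H$. We have $u^t=0$ for $t\ge2$, and stopping at $t\le1/N$ leaves a remainder of width at most $C$. Summing over the levels proves the claim.

The symmetric convex hull $\mathcal R$ of $R(\mathcal D)$ has the same width. A cube in a coordinate projection of $\mathcal R$ forces $w(\mathcal R)\ge ctD$, so $\mathcal R$ is $H$-small. Let $K$ be the closure of

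$$[-1,1]\hat f+G'(\hat\eta)(\mathcal H-\mathcal H)+\mathcal R .$$

This set is convex, symmetric and $H$-small. It contains $f^*$ whenever $\eta^*-\hat\eta\in\mathcal D$. ∎

*Combining the models at a fixed $y$.* Add to the list the outcome model of constants with $L(u)=(1+u)/2$. It covers the case $F(y)\in\{0,1\}$, and it has the smallest possible $r_N$. Write $r_j=r_N(\mathcal H_j)$.

On the second half of the sample, apply Lemma 3 to every model with a common pilot sample. Let $K_j$ be the resulting sets, restricted to the non-pilot subjects. Very likely there are at least $N/8$ such subjects, and their average $\bar\mu$ is within $C\Lambda N^{-1/2}$ of $F(y)$.

Put $T_{jk}=T_{kj}=T(K_j+K_k)$, and let $j^*$ be a model with $r_{j^*}\le r$ whose class contains the true function. Condition on the pilot data and apply Proposition 1. For a known $b\lesssim1$, very likely

$$|T_{j^*k}-F(y)|\le b\max(r_{j^*},r_k)\qquad\text{for all } k.$$

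We select by pairwise comparisons, in the manner of Lepski (1991) and Birgé (2006). Call $j$ coherent if $|T_{jk}-T_{jj}|\le2b\max(r_j,r_k)$ for all $k$. Let $\hat\jmath$ be a coherent index with the smallest $r_j$, or any index if there is none.

On the event above, $j^*$ is coherent, so $r_{\hat\jmath}\le r_{j^*}$. Therefore

$$|T_{\hat\jmath\hat\jmath}-F(y)|\le|T_{\hat\jmath\hat\jmath}-T_{\hat\jmath j^*}|+|T_{\hat\jmath j^*}-F(y)|\le3br. \tag{A.10}$$

*Uniformity in $y$.* Let the grid consist of the responses in $\mathcal Y$ observed in the first half of the sample, together with the left endpoint of $\mathcal Y$ if it is finite. The grid is independent of the second half, so very likely (A.10) holds at all its points.

For any interval $U$, we have $\Pr(\delta=1,Y\in U)\ge\kappa\Pr(Y\in U)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, very likely every interval containing no observed first-half response has probability at most $C\Lambda N^{-1/2}$ under $F$.

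Let $\hat F(y)$ be the largest of the estimates at grid points not exceeding $y$, truncated to $[0,1]$, and zero if there is no such point. Set $\hat F=1$ from the largest observed first-half response onward. If no response is observed in the first half, use any distribution function.

Then $\hat F$ is a distribution function. By the monotonicity of $F$, its error on $\mathcal Y$ is very likely at most $3br+C\Lambda N^{-1/2}\lesssim r$. ∎

### A.5 Proof of Theorem 4

*Upper bound.* Take a cube in (3). If $D<4d$, then $tD\le4d$.

Otherwise, order the points by each of the $d$ coordinates in turn, and cut each ordering into consecutive blocks of size $4d$, the last possibly smaller. There are at most $D/4+d\le D/2$ blocks in all. Let $\sigma$ be the projection of a standard normal vector onto the subspace where every block sum is zero.

The coordinates of $\sigma$ have variances at most one, and these sum to at least $D/2$. Hence $E\|\sigma\|_1\ge cD$. Since $\sum_i\sigma_i=0$,

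$$t\|\sigma\|_1\le\sup_{\eta\in\mathcal H_d}|\langle\sigma,\eta\rangle|\le\sum_{k=1}^d\int_0^1\Big|\sum_i\sigma_i1_{\{x_{ik}>u\}}\Big|\,du .$$

Each inner sum reduces to a sum over part of one block, so its variance is at most $4d$. Taking expectations gives $tD\le Cd^{3/2}$.

*Lower bound.* Since $H_N\ge1$, we may assume $d\ge100$. Let $m=\lfloor d/100\rfloor$, and let $M$ be an $m\times d$ matrix of independent random signs.

For a unit vector $u$, Khintchine's inequality gives $E\|M^Tu\|_1\ge d/\sqrt2$. By symmetrization and contraction,

$$E\sup_{\|u\|_2=1}\big(E\|M^Tu\|_1-\|M^Tu\|_1\big)\le2(dm)^{1/2}\le d/5 .$$

So some realization of $M$ satisfies $\|M^Tu\|_1\ge d\|u\|_2/2\ge d^{1/2}\|u\|_1$ for all $u$. Comparing support functions shows that $M[-1,1]^d\supset d^{1/2}[-1,1]^m$.

For $l\le d$ and $i\le m$, take the point whose $k$th coordinate is $(l-1/2+M_{ik}/4)/d$. Given numbers $|\theta_{lk}|\le1/(4d)$, let $\eta_k$ take the values $\pm\theta_{lk}$ at $(l-1/2\pm1/4)/d$. Interpolate linearly between these points and keep $\eta_k$ constant beyond them.

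Each $\eta_k$ is 1-Lipschitz, and $|\sum_k\eta_k|\le1/4$. The value of the sum at the point $(l,i)$ is $\sum_kM_{ik}\theta_{lk}$. We obtain a cube with $t=1/(4d^{1/2})$ and $D=dm\le N$, so $H_N\ge cd^{3/2}$.

The statements about minimax rates follow from Theorems 1 and 2. ∎
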